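# Perfect membership privacy & adversarially robust learning: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained to resist adversarial examples often reveal more about their training data than ordinary classifiers. Hayes (2020) showed on a Gaussian task that robust training can also reduce the gap between training and test loss, and concluded that robustness need not cost membership privacy. That analysis compares two training rules and uses the loss gap as a proxy for leakage.

We determine how far the conclusion extends over all learners and all membership attacks. A robust classifier can be *exactly independent* of each training point, so that no attack beats a coin toss. With signal $\mu$ per feature, noise $\sigma\gg\mu$ and $\ell_\infty$ radius $\epsilon<\mu$, this becomes possible at the sharp training set size
$$n_*=\frac{\sigma^2}{2\mu^2}\log\frac{\mu+\epsilon}{\mu-\epsilon}.$$
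Below $n_*$ we find the least attainable membership advantage, including its leading constant. For large $k$, hiding every group of $k$ points takes $(2+o(1))k\sigma^2/\mu^2$ examples.

## 1 Introduction

A useful model depends on its training set, but it can be statistically independent of every single training point.

Here is an example on Gaussian data. Split the training set in three and let each part vote on the sign of each weight. Follow a two-to-one majority, but overrule a *unanimous* vote with a suitable probability. Each voter then pushes the weight its own way when the other two disagree, and the opposite way when they agree. These effects can be made to cancel exactly. The resulting classifier can have robust accuracy above 99.9%, while every membership attack has accuracy exactly 50% (Section 5).

The idea comes from a detail in Hayes (2020). His Proposition 4 shows that, at large training radii, the loss gap of his robust model passes through zero. We turn this cancellation into exact independence, and prove lower bounds on what it costs. Our contributions are as follows.

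1. We prove that $n_*$ is the threshold for robust learning with perfect membership privacy. The lower bound holds in every dimension and for arbitrary classifiers.
2. We find the asymptotically optimal trade-off between membership advantage and robust accuracy below $n_*$.
3. We show that the best linear loss under perfect privacy is asymptotically that of Hayes's zero-gap model *with its sign reversed*.
4. We find the corresponding threshold for hiding groups of training points.

## 2 Background

The closest works are those of Hayes (2020) and Rassouli, Rosas and Gündüz (2019). Prompted by the experiments of Song et al. (2019), Hayes computed loss gaps for two closed-form models taken from Chen et al. (2020). A small loss gap does not by itself rule out membership attacks (Yeom et al. 2018).

Rassouli et al. introduced *perfect sample privacy*, in which a release is informative about a latent variable yet independent of each sample. Their independence holds after averaging over the latent variable. Against an attacker who knows the population, it must instead hold conditionally on each value of that variable. Under a single product measure, this is the correlation immunity of Siegenthaler (1984). Our learners must have it under all candidate populations at once.

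Other guarantees make the membership advantage small but positive. Thudi et al. (2022) use differential privacy and subsampling. Aubinais et al. (2023) prove $O(n^{-1/2})$ bounds for functions of empirical means, with constants that depend on the distribution and the learner.

In the other direction, tracing arguments show that accurate learners must expose training points (Dwork et al. 2015; Attias et al. 2024; Voitovych et al. 2025). They draw the population mean from a continuous prior. Our example shows that their conclusion can fail completely when only the signs of the mean are unknown, and our lower bounds locate where it starts to fail. Ghazi et al. (2021) show that robustness and differential privacy together cost more than either alone for halfspaces. Feldman et al. (2025) lower bound the information retained about the whole training set. We know of no earlier threshold for zero membership advantage.

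Several of our tools are borrowed. Voting over disjoint blocks follows Nissim et al. (2007). Bounding robust accuracy by coupling the two classes under the posterior follows Schmidt et al. (2018) and Bhagoji et al. (2019). Polynomial duality and moment problems are standard in the study of limited independence (Benjamini et al. 2012). We also reprove a weak form of the restricted-range inequalities of Mhaskar and Saff (1984).

## 3 Membership inference and independence

Let $y$ be uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu\xi,\sigma^2I_d)$, where $\xi\in\{\pm1\}^d$ is unknown. Hayes takes $\xi=(1,\dots,1)$. His rules commute with coordinate sign changes, so his formulas hold for every $\xi$. We draw $\xi$ uniformly, since a learner that knew it would need no data.

A *learner* maps $n$ independent examples to a random output $W$, which specifies a Borel classifier $f_W:\mathbb R^d\to\{\pm1\}$. Unless stated otherwise, it knows $\mu,\sigma$ and $\epsilon\in(0,\mu)$. For a fresh example $(x^*,y^*)$, its robust accuracy is
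$$\mathrm{Acc}=\mathbb P\big(f_W(x^*+\delta)=y^*\text{ for all }\|\delta\|_\infty\le\epsilon\big).$$
A constant classifier has $\mathrm{Acc}=1/2$.

**Definition 3.1.** Let $I$ be uniform on $[n]$. The *membership advantage* $\mathrm{Adv}$ is the total variation distance between the laws of $(\xi,W,x_I,y_I)$ and $(\xi,W,x^*,y^*)$. A learner is *perfectly private* if $\mathrm{Adv}=0$.

The best attacker who sees the entire model and knows the population has membership accuracy $(1+\mathrm{Adv})/2$.

**Definition 3.2.** For $1\le k\le n$, a learner is *$k$-private* if, conditionally on each $\xi$, its output is independent of every set of $k$ training examples.

A $k$-private learner is perfectly private, and it remains so if the attacker is given $k-1$ other training examples.

Throughout, we write
$$\alpha=\frac\mu\sigma,\qquad \rho=\frac\epsilon\mu,\qquad s=n\alpha^2,\qquad s_*=\tfrac12\log\frac{1+\rho}{1-\rho},\qquad D=d\alpha^2,$$
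so that $n_*=s_*/\alpha^2$. Put $Z_i=y_ix_i/\sigma=\alpha\xi+G_i$, with $G_i$ standard Gaussian, and $U_j=n^{-1/2}\sum_iZ_{ij}$. The standard normal density and distribution function are $\phi$ and $\Phi$. A *linear* learner outputs a vector $\theta$ and predicts $\operatorname{sign}\langle\theta,x\rangle$.

The *high-noise limit* fixes $\rho$ and lets $\alpha\to0$ and $D\to\infty$. It includes the scaling $\mu=1$, $\sigma\asymp d^{1/4}$ of Schmidt et al. (2018).

## 4 Robust learning can leak no membership information, but only above a threshold

All proofs are in Appendix A. We begin with the example from the introduction.

Let $3\mid n$ and split the data into three equal blocks. Let $B_{lj}$ be the sign of the sum of $Z_{ij}$ over block $l$. Its mean given $\xi$ is $b\xi_j$, where $b=2\Phi(\sqrt{s/3})-1$. For a parameter $c\in[0,1]$, draw independent weights $\theta_j\in\{\pm1\}$ with means
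$$\frac{c\,(B_{1j}+B_{2j}+B_{3j})-B_{1j}B_{2j}B_{3j}}{1+c}.\tag{1}$$
This rule overrules a unanimous vote with probability $(1-c)/(1+c)$.

**Proposition 1.**

1. *With $c=b^2$, the learner is perfectly private and $\mathbb E\,\xi_j\theta_j=2b^3/(1+b^2)$.*
2. *For $d\ge2$, a learner that knows neither $\mu$ nor $\sigma$ can attain this value up to $O(d^{-1/2})$ on $\lfloor d/2\rfloor$ coordinates, set the other weights to zero, and have $\mathrm{Adv}\le C/\sqrt{n(1-b^2)}$. Here $C$ is absolute.*

In the high-noise limit, a sufficiently large multiple of $\sigma^2/\mu^2$ examples therefore gives both robustness and perfect privacy. Our main result identifies the best multiple.

**Proposition 2.**

1. *For all $d,\mu,\sigma$, if $n\le n_*-1$, every perfectly private learner has $\mathrm{Acc}\le1/2$.*
2. *In the high-noise limit, if $\liminf n/n_*>1$, there are perfectly private linear learners with $\mathrm{Acc}\to1$.*

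The lower bound rests on a simple observation. Under perfect privacy, flipping one sign of the population mean changes the probability of any output event by a factor of at most $e^{2s}$. Below the threshold, no feature can then be known well enough to survive the perturbation.

Next we quantify how much must leak below the threshold.

**Proposition 3.** *Fix $p\in(0,1)$. In the high-noise limit, suppose that $\alpha^2\log d\to0$ and that $s$ converges to a limit in $(0,s_*)$. Then, over all learners,*
$$\inf\Big\{\mathrm{Adv}:\ \mathrm{Acc}\ge\frac{1+p}2\Big\}=(1+o(1))\,\frac{p\,(s_*-s)^2}{2s\log D}.$$

Thus the optimal advantage decays only logarithmically below $n_*$. Its coefficient vanishes quadratically at $n_*$, and beyond $n_*$ the advantage is exactly zero. For $0<s<s_*$, robustness is attainable on its own, and Proposition 1 attains standard accuracy with perfect privacy. It is the combination of robustness and perfect privacy that is impossible.

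We now return to Hayes's linear loss $-y\langle\theta,x\rangle$, normalized so that $\theta\in[-1,1]^d$. The expected test loss is $-d\mu V$, where $V=\mathbb E\langle\xi,\theta\rangle/d$. The closed form he studies for training radius $t\sigma/\sqrt n$ is
$$\theta^{\mathrm{rob}}_j=\operatorname{sign}(U_j-t\operatorname{sign}U_j).$$
With $a=\sqrt s$, its loss gap is proportional to $\phi(t+a)+\phi(t-a)-\phi(a)$. Let $t$ be the unique positive zero of this expression, and define
$$V_*(s)=2\Phi(a)-1-2\big[\Phi(t+a)-\Phi(t-a)\big].$$

**Proposition 4.**

1. *Every learner with values in $[-1,1]^d$ and zero expected loss gap has $V\le V_*(s)$. This includes every perfectly private one. Equality holds for $-\theta^{\mathrm{rob}}$.*
2. *If $n\to\infty$ with $s$ fixed, there are perfectly private learners with $V\to V_*(s)$, for any $d$.*
3. *A perfectly private learner that uses the data only through $(U_1,\dots,U_d)$ has output independent of the data.*

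So defeating every membership attack asymptotically costs no more than closing the loss gap. By part 3, however, the learner must look beyond the sufficient statistic. Adding noise to either of Hayes's models cannot give a useful, perfectly private model.

Finally, we ask how many points can be hidden jointly.

**Proposition 5.** *Fix $\rho,\eta\in(0,1)$. The following statements hold for every sufficiently large $k$.*

1. *For all $d,\mu,\sigma$, if $k\le n\le(2-\eta)k\sigma^2/\mu^2$, every $k$-private learner has $\mathrm{Acc}\le1/2$.*
2. *In the high-noise limit with $k$ fixed, if $n\ge(2+\eta)k\sigma^2/\mu^2$, there are $k$-private linear learners with $\mathrm{Acc}\to1$.*

Unlike $n_*$, this threshold does not depend on the perturbation radius to first order.

## 5 Numerical examples

The table evaluates the closed forms for $V$. Standard training outputs $\operatorname{sign}U_j$.

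| $s$ | Standard training | Perfect privacy: optimum $V_*$ | Perfect privacy: rule (1) |
|---|---|---|---|
| 1 | 0.683 | 0.376 | 0.140 |
| 4 | 0.954 | 0.909 | 0.543 |
| 9 | 0.997 | 0.995 | 0.837 |

In the last two rows, the optimal private learner gets about twice as many signs wrong as standard training.

For $\sigma=10\mu$ and $\epsilon=\mu/2$, we have $n_*=50\log3\approx54.9$. With 53 examples, no perfectly private learner is more robust than a constant classifier, whatever the dimension. With 900 examples and $d=10^4$, rule (1) is perfectly private and has robust accuracy about $\Phi(3.37)>0.999$.

## 6 Conclusion

The main limitation is that exact independence uses the known magnitude $\mu$. Some such knowledge is necessary. If $\mathrm{Adv}=0$ for all $\mu$ in an interval, then on that interval
$$\partial_\mu\mathbb P_\xi(W\in E)=\sigma^{-1}\sum_i\mathbb E_\xi\big[\mathbf 1_{W\in E}\langle\xi,G_i\rangle\big]=0.$$
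By analyticity, the law of $W$ equals its law at $\mu=0$, and nothing is learned. Proposition 1(2) shows that a dimension-free guarantee survives when $\mu$ is estimated. Our constructions with sharp constants are also asymptotic, and we have not determined the width of the transition at $n_*$.

Within this model, Hayes's conclusion holds in its strongest form once there is enough data: robustness is compatible with no membership leakage at all. Below $n_*$, every robust learner leaks.

## References

- Attias, Dziugaite, Haghifam, Livni, Roy (2024). Information complexity of stochastic convex optimization. ICML.
- Aubinais, Gassiat, Piantanida (2023). Fundamental limits of membership inference attacks on machine learning models. arXiv:2310.13786.
- Benjamini, Gurel-Gurevich, Peled (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
- Bhagoji, Cullina, Mittal (2019). Lower bounds on adversarial robustness from optimal transport. NeurIPS.
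- Chen, Min, Zhang, Karbasi (2020). More data can expand the generalization gap between adversarially robust and standard models. ICML.
- Dwork, Smith, Steinke, Ullman, Vadhan (2015). Robust traceability from trace amounts. FOCS.
- Feldman, Kornowski, Lyu (2025). Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
- Ghazi, Kumar, Manurangsi, Nguyen (2021). Robust and private learning of halfspaces. AISTATS.
- Hayes (2020). Trade-offs between membership privacy & adversarially robust learning. arXiv:2006.04622.
- Indritz (1961). An inequality for Hermite polynomials. Proc. AMS.
- Mhaskar, Saff (1984). Extremal problems for polynomials with exponential weights. Trans. AMS.
- Nissim, Raskhodnikova, Smith (2007). Smooth sensitivity and sampling in private data analysis. STOC.
- Rassouli, Rosas, Gündüz (2019). Data disclosure under perfect sample privacy. arXiv:1904.01711.
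- Schmidt, Santurkar, Tsipras, Talwar, Mądry (2018). Adversarially robust generalization requires more data. NeurIPS.
- Siegenthaler (1984). Correlation-immunity of nonlinear combining functions for cryptographic applications. IEEE Trans. Inf. Theory.
- Song, Shokri, Mittal (2019). Privacy risks of securing machine learning models against adversarial examples. CCS.
- Thudi, Shumailov, Boenisch, Papernot (2022). Bounding membership inference. arXiv:2202.12232.
- Voitovych, Haghifam, Attias, Dziugaite, Livni, Roy (2025). On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384.
- Yeom, Giacomelli, Fredrikson, Jha (2018). Privacy risk in machine learning: analyzing the connection to overfitting. CSF.

## Appendix A: Deferred proofs

### A.1 Proof of Proposition 1

*Part 1.* Given $\xi$ and block $l$, the weights are independent, with means
$$\frac{(c-b^2)B_{lj}+2cb\,\xi_j}{1+c}.$$
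For $c=b^2$, this law does not depend on the block, and the means are $\xi_jV_0$ with $V_0=2b^3/(1+b^2)$.

*Part 2.* Reserve $m=\lceil d/2\rceil$ coordinates, and let $\hat c$ be the average of $B_{1j}B_{2j}$ over them. Apply (1) to the other coordinates with $c=\max(\hat c,0)$. Then $\mathbb E(c-b^2)^2\le1/m$. Expression (1) is 4-Lipschitz in $c$, which proves the accuracy claim.

Fix $\xi$ and let $X$ be the data in one block. The entropy of $\hat c$ is at most $\frac12\log m+O(1)$. Given $X$, the variable $m\hat c$ is a sum of $m$ independent signs, each of variance at least $1-b^2$. By Fourier inversion, its atoms are $O(1/\sqrt{m(1-b^2)})$. Hence the mutual information satisfies
$$I(\hat c;X)\le O(1)-\tfrac12\log(1-b^2).$$

Given $(X,\hat c)$, the nonzero weights are independent, with means within $4|c-b^2|$ of $\xi_jV_0$. Compare their law with the product law having means $\xi_jV_0$. Bounding each coordinate's relative entropy by its $\chi^2$ divergence gives
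$$I(\theta;X\mid\hat c)\le\frac{16m\,\mathbb E(c-b^2)^2}{1-V_0^2}\le\frac{16}{1-b^2}.$$
The examples in the block are independent, so the sum of $I(\theta;(x_i,y_i))$ over the block is at most $I(\theta;X)=O(1/(1-b^2))$. Pinsker's and Jensen's inequalities finish the proof. ∎

### A.2 Four lemmas

Two sign vectors are *neighbors* if they differ in one coordinate. Put
$$\Gamma=\frac{2\Phi(\alpha(1+\rho))-1}{2\Phi(\alpha(1-\rho))-1}.$$

**Lemma 1.** *If $\mathbb P_\xi(W\in E)\le\Gamma\,\mathbb P_{\xi'}(W\in E)$ for all neighbors $\xi,\xi'$ and all $E$, then $\mathrm{Acc}\le1/2$.*

*Proof.* Let $w_+=\Gamma/(1+\Gamma)$, $w_-=1-w_+$ and $M_w=w\mathcal N(\alpha,1)+(1-w)\mathcal N(-\alpha,1)$. We claim that for $w,w'\in[w_-,w_+]$, corresponding quantiles of $M_w$ and $M_{w'}$ differ by at most $2\alpha\rho$.

Quantiles increase with $w$, so it suffices to show $M_{w_+}(x+\alpha\rho,\infty)\le M_{w_-}(x-\alpha\rho,\infty)$ for all $x$. Write
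$$J_x(c)=\int_{x-c}^{x+c}\phi=2\phi(x)\int_0^ce^{-t^2/2}\cosh(xt)\,dt.$$
The required inequality rearranges to $\Gamma\le J_x(\alpha+\alpha\rho)/J_x(\alpha-\alpha\rho)$. Equality holds at $x=0$. The ratio is smallest there, because $\cosh(xt)$ is nondecreasing in $t\ge0$. This proves the claim.

By hypothesis, $\mathbb P(\xi_j=1\mid W,\xi_{-j})\in[w_-,w_+]$. Given $(W,\xi_{-j})$, the variables $y^*,x^*_1,\dots,x^*_{j-1}$ are independent of $\xi_j$. So, given $W$ and these variables, $x^*_j/\sigma$ has law $M_w$ for some $w\in[w_-,w_+]$.

Given $W$, generate test inputs $x^+$ and $x^-$ for the two labels one coordinate at a time, using a common uniform quantile at each step. Then $\|x^+-x^-\|_\infty\le2\epsilon$. Their midpoint is within $\epsilon$ of both, so at most one of them is classified robustly and correctly. ∎

Call $g:\mathbb R\to[0,1]$ *$k$-flat at $a$* if $g(U)$ is uncorrelated with $U,\dots,U^k$ under both laws $U\sim\mathcal N(\pm a,1)$. Write $g_\pm$ for its two means. The next lemma converts these finitely many moment conditions into exact independence.

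**Lemma 2.** *Let $g$ be almost everywhere continuous and $k$-flat at $a>0$. Suppose $\alpha\to0$ and $\liminf n\alpha^2>a^2$. Then eventually there is $\tilde g:\mathbb R^n\to[0,1]$ with the following property. Under each law $\mathcal N(\pm\alpha,1)^{\otimes n}$, the conditional mean of $\tilde g$ given any $k$ inputs is constant, and this constant tends to $g_\pm$.*

*Proof.* Let $G\sim\mathcal N(0,1)$. Partition $\mathbb R$ into finitely many intervals, finely enough that $\kappa^2=\operatorname{Var}\mathbb E[G\mid\text{cell}]$ satisfies $\kappa^2\liminf n\alpha^2>a^2$. Choose a basis $1,v_1,\dots,v_M$ for functions of the cell, orthonormal under $\mathcal N(0,1)$, with $v_1=\mathbb E[G\mid\text{cell}]/\kappa$.

Use only the first $N=\lfloor a^2/(\kappa\alpha)^2\rfloor$ inputs $z_i$, and set $T=N^{-1/2}\sum_{i\le N}v(z_i)\in\mathbb R^M$. Since $\mathbb Ev(G\pm\alpha)=\pm\alpha\kappa e_1+O(\alpha^2)$, the vector $T$ converges in law to $\mathcal N(\pm ae_1,I_M)$. Each of its moments stays bounded, because $v$ is bounded.

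Let $\mathcal L_N(h)$ be the vector of covariances of $h(T)$ with all monomials in $T$ of degrees $1,\dots,k$, under both laws. For bounded, almost everywhere continuous $h$, it converges to its Gaussian counterpart $\mathcal L(h)$. For $h_0(t)=g(t_1)$, flatness and independence of the limiting coordinates give $\mathcal L(h_0)=0$.

The linear map $\mathcal L$ is surjective on bounded continuous functions. Otherwise, a nonzero functional annihilating its range would give polynomials $q_\pm$, not both zero, with $q_+(t)e^{at_1}+q_-(t)e^{-at_1}\equiv0$. This is impossible.

Fix bounded continuous $h_1,\dots,h_J$ whose images under $\mathcal L$ form a basis. For large $N$, there are then coefficients $c_{l,N}\to0$ with $\mathcal L_N(h_0+\sum_lc_{l,N}h_l)=0$. An affine rescaling tending to the identity brings this function into $[0,1]$. Let $\tilde g$ be the result evaluated at $T$.

The function $\tilde g$ is symmetric in the $N$ inputs and depends only on their cells. Its covariance with a function of $k$ cells therefore equals its covariance with the symmetrization of that function. The symmetrization is a polynomial of degree at most $k$ in the cell counts, and hence in $T$. All these covariances vanish, as required. ∎

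The *learner built from $g$* draws a uniform sign $\omega_j$ independently for each coordinate. It sets $\theta_j=\omega_j$ with probability $\tilde g(\omega_jZ_{1j},\dots,\omega_jZ_{nj})$, and otherwise sets $\theta_j=0$. Given $\xi$ and any $k$ examples, the weights are independent and their laws do not depend on those examples. This learner is therefore $k$-private, and $\mathbb P(\theta_j=\pm\xi_j)\to g_\pm/2$.

**Lemma 3.** *In the high-noise limit, let $\theta_j\in\{0,\pm1\}$ be independent given $\xi$, with $\mathbb P_\xi(\theta_j=\pm\xi_j)=\pi_\pm$. If $\liminf\pi_+/\pi_->e^{2s_*}$ and $D\pi_+\to\infty$, then $\mathrm{Acc}\to1$.*

*Proof.* Put $Q=\langle\xi,\theta\rangle-\rho\|\theta\|_1$. The robust accuracy of $\theta\ne0$ is $\Phi(\alpha Q/\|\theta\|_2)$. Eventually $\mathbb EQ=d[(1-\rho)\pi_+-(1+\rho)\pi_-]\ge cd\pi_+$ for a fixed $c>0$, and $\operatorname{Var}Q\le8d\pi_+$. Since $d\pi_+\to\infty$, with probability tending to one we have $Q\ge cd\pi_+/2$ and $\|\theta\|_2^2\le3d\pi_+$. The argument of $\Phi$ is then at least a constant times $\sqrt{D\pi_+}$. ∎

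**Lemma 4.** *For all $a,\delta>0$, there is a positive continuous $g$ that is 1-flat at $a$ and has $g_+/g_-\ge e^{2a^2-\delta}$.*

*Proof.* For $v\in(0,1)$ and $M>a$, let $\nu$ be the density of $(1-w)\mathcal N(a+x,v)+w\mathcal N(-M,v)$. Take $g$ to be a small multiple of $\nu(u)/\phi(u-a)$, which is bounded because $v<1$. Flatness means $\int(u-a)\nu=0$ and $\int(u+a)e^{-2au}\nu=0$, that is,
$$(1-w)x=w(M+a),$$
$$(1-w)e^{-2a(a+x)}(x+2a-2av)=we^{2aM}(M-a+2av).$$
Dividing these equations gives
$$\frac{xe^{2a(a+x)}}{x+2a-2av}=\frac{(M+a)e^{-2aM}}{M-a+2av}.$$
The left side increases from $0$ to $\infty$, so there is a unique solution $x>0$. The first equation then determines $w\in(0,1)$. As $M\to\infty$, both $x$ and $w$ tend to zero, and
$$\frac{g_-}{g_+}=\int e^{-2au}\nu=(1-w)e^{2a^2v-2a(a+x)}\Big(1+\frac{x+2a-2av}{M-a+2av}\Big)\longrightarrow e^{-2a^2(1-v)}.$$
Choose $v$ small and then $M$ large. ∎

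### A.3 Proof of Proposition 2

*Part 1.* Let $\xi,\xi'$ differ in coordinate $j$. The log-likelihood ratio of the training data is $\Lambda=2\alpha\xi_j\sum_iZ_{ij}$. If $\mathbb P_\xi(W\in E)>0$, perfect privacy gives $\mathbb E_\xi[\Lambda\mid W\in E]=2s$. By Jensen's inequality,
$$\mathbb P_{\xi'}(W\in E)=\mathbb E_\xi[\mathbf 1_{W\in E}\,e^{-\Lambda}]\ge e^{-2s}\,\mathbb P_\xi(W\in E).$$
The bounds $2c\,\phi(c)\le2\Phi(c)-1\le2c\,\phi(0)$ give $\Gamma\ge e^{2s_*-2\alpha^2}$. This is at least $e^{2s}$ when $n\le n_*-1$, so Lemma 1 applies.

*Part 2.* Choose $a$ with $s_*<a^2<\liminf s$. Lemma 4 supplies $g$ with $g_+/g_->e^{2s_*}$. Apply Lemma 3 to the learner built from $g$. ∎

### A.4 Proof of Proposition 3

In this proof, $s$ denotes the limit of $n\alpha^2$, and $z=\sqrt{2\log D}$.

**Upper bound.** The learner exposes a few examples and hides the rest perfectly. Fix $\eta\in(0,1-p)$ and put
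$$K=\Big\lceil\frac{(1+\eta)^2(s_*-s)^2}{\alpha^2z^2}\Big\rceil,\qquad z'=\frac z{1+\eta/2}.$$
Then $K\to\infty$ and $K/n\to0$. For $a^2<s$, take $g$ from Lemma 4 and run the learner built from $g$ on the last $n-K$ examples. Then set $\theta_j$ to zero unless $\omega_jK^{-1/2}\sum_{i\le K}Z_{ij}>z'$. Given $\xi$, the output is still independent of each of the last $n-K$ examples.

Integrating the inequality $\phi(x)/\Phi(-x)\ge x$ gives $\Phi(-z'+h)/\Phi(-z'-h)\ge e^{2z'h}$. With $h=\alpha\sqrt K$, the probabilities in Lemma 3 therefore satisfy
$$\liminf\log\frac{\pi_+}{\pi_-}\ge2a^2-\delta+2\,\frac{1+\eta}{1+\eta/2}\,(s_*-s).$$
This exceeds $2s_*$ when $a^2$ is close to $s$ and $\delta$ is small. Also $D\pi_+\to\infty$, because $D\,\Phi(-z')\to\infty$. So the robust accuracy tends to one.

Run this learner with probability $p+\eta$, and otherwise output a constant classifier. Eventually $\mathrm{Acc}\ge(1+p)/2$, while $\mathrm{Adv}\le(p+\eta)K/n$. Let $\eta\to0$.

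**Lower bound.** Take learners with $\mathrm{Acc}\ge(1+p)/2$. Passing to a subsequence, we may assume $\mathrm{Adv}\cdot\log D\to L<\infty$. We must show $p\le2sL/(s_*-s)^2$.

The function $w\mapsto\tanh(s+(s_*-s)\sqrt w)$ is positive, concave and strictly increasing, and equals $\rho$ at $w=1$. Its tangent there has an intercept $\beta\in(0,\rho)$. Thus
$$\tanh(s+y)\le\beta+(\rho-\beta)\frac{y^2}{(s_*-s)^2}\qquad(y\ge0).\tag{2}$$

*Step 1: extracting a weight vector from an arbitrary classifier.* Fix $\tau\in(0,1/2]$. Let $R(u,e)$ be the robust accuracy of $f_W$ at radius $\sigma e$, when $y$ is uniform and $yx/\sigma\sim\mathcal N(u,(1-\tau^2)I)$. It has three properties:

- $R(u+\delta,e)\ge R(u,e+\|\delta\|_\infty)$, and $R$ is nonincreasing in $e$, by inclusion of balls.
- $2R(\cdot,e)$ is 1-Lipschitz in $\ell_2$, by the total variation bound for shifted Gaussians.
- $2R(\cdot,0)-1$ is odd.

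Put $\Delta=\alpha(\rho-\beta)$ and
$$\Psi(u,e)=\frac1\Delta\int_e^{e+\Delta}(2R(u,e')-1)_+\,de'.$$
This function is Lipschitz and inherits the first property. Hence, almost everywhere,
$$\|\nabla_u\Psi\|_2\le1,\qquad\|\nabla_u\Psi\|_1\le-\partial_e\Psi\le1/\Delta.\tag{3}$$

Let $G_0$ be a new standard Gaussian vector, and put $X_r=r\alpha\xi+\tau G_0$. Then
$$\mathbb E\Psi(X_1,\alpha\beta)\ge\mathbb E[2R(X_1,\alpha\rho)-1]=2\,\mathrm{Acc}-1\ge p.$$
Oddness and the Gaussian Poincaré inequality give $\mathbb E\Psi(X_0,0)\le\tau$.

Now draw $r$ uniformly from $[0,1]$ and set $\theta=\nabla_u\Psi(X_r,r\alpha\beta)$. Given $(W,\xi)$, the point $(X_r,r\alpha\beta)$ has a density, so $\Psi$ is almost surely differentiable there. Define $A_\pm=\alpha\sum_j(\xi_j\theta_j)_\pm$, the scaled masses of the correct and incorrect weights. Integrating along the path $r\mapsto(X_r,r\alpha\beta)$ and using (3) gives
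$$p-\tau\le\mathbb E\big[A_+-A_--\beta(A_++A_-)\big],\qquad A_++A_-\le\frac1{\rho-\beta}.\tag{4}$$

*Step 2: flipping one sign.* Let $v_j=\theta_j\mathbf 1\{\xi_j\theta_j>0\}$ and $T_i=\langle v,G_i\rangle$. The vector $\theta$ is a function of $(W,r,X_r)$. For the training data together with $(W,r,X_r)$, the log-likelihood ratio between $\xi$ and its $j$th neighbor is
$$\Lambda_j=2n\alpha^2+2\alpha\xi_j\sum_{i=1}^nG_{ij}+\zeta_j,\qquad\zeta_j=\frac{2r\alpha\xi_jX_{r,j}}{\tau^2}.$$
Since $\alpha^2\log d\to0$, we have $\mathbb E\max_j|\zeta_j|\to0$.

Fix a continuous $h\ge0$ on the compact triangle containing $(A_+,A_-)$, and abbreviate $h(A_+,A_-)$ to $h$. Changing measure and using the uniformity of $\xi$,
$$\mathbb E\big[h\,\alpha|v_j|e^{-\Lambda_j}\big]=\mathbb E\big[h(A_++\alpha|\theta_j|,\,A_--\alpha|\theta_j|)\,\alpha(\xi_j\theta_j)_-\big].$$
Because $\alpha|\theta_j|\le\alpha\to0$, the right sides sum to $\mathbb E[hA_-]+o(1)$. For any fixed $\lambda$, we have $e^{-\Lambda_j}\ge e^{-\lambda}(1+\lambda-\Lambda_j)$. Hence
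$$\mathbb E[hA_-]\ge e^{-\lambda}\,\mathbb E\Big[h\Big((1+\lambda-2s)A_+-2\alpha^2\sum_{i=1}^nT_i\Big)\Big]-o(1).\tag{5}$$

*Step 3: using the membership advantage.* An attacker who knows $\xi$ can simulate $(r,X_r)$, and so can compute $v$ and $A_\pm$. Let $T^*=\langle v,\,y^*x^*/\sigma-\alpha\xi\rangle$. The laws of $(A_+,A_-,T_I)$ and $(A_+,A_-,T^*)$ are then within $\mathrm{Adv}$ in total variation. Given $(\theta,\xi)$, the variable $T^*$ is a centered Gaussian of variance at most one.

Put $t=(\log D)^{1/4}$, $S=\{i:T_i>t\}$ and $Y=\alpha z\sqrt{|S|}$. We obtain $\mathbb E|S|/n\le\mathrm{Adv}+e^{-t^2/2}$, and therefore
$$\mathbb E|S|/n\to0,\qquad\limsup\mathbb EY^2\le2sL.\tag{6}$$

Let $\bar T_i$ be $T_i$ clipped to $[-t,t]$. Then $\sum_iT_i\le\sum_i\bar T_i+\sum_{i\in S}T_i$. By the symmetry of $T^*$,
$$\alpha^2\Big|\sum_i\mathbb E[h\bar T_i]\Big|\le2n\alpha^2t\,\|h\|_\infty\,\mathrm{Adv}\to0.$$

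For each nonempty $J\subseteq[n]$, consider the Euclidean distance from $|J|^{-1/2}\sum_{i\in J}G_i$ to $[-z,z]^d$. It is a 1-Lipschitz function of a standard Gaussian vector, and its second moment is at most $de^{-z^2/2}=\alpha^{-2}$. Let $M$ be its maximum over $J$. Gaussian concentration and a union bound give $\mathbb EM^2=O(\alpha^{-2}+n)=O(n)$. Moreover,
$$\alpha^2\sum_{i\in S}T_i\le\alpha^2\sqrt{|S|}\,\big(z\|v\|_1+M\big)=YA_++\alpha^2M\sqrt{|S|}.$$
The last term has expectation $o(1)$, by Cauchy–Schwarz and (6). Substituting in (5) yields
$$\mathbb E[hA_-]\ge e^{-\lambda}\,\mathbb E\big[hA_+(1+\lambda-2s-2Y)\big]-o(1).\tag{7}$$

*Step 4: passing to the limit.* Along a further subsequence, $(A_+,A_-,Y)$ converges in law to some $(a_+,a_-,Y_\infty)$. By (6), $Y$ is uniformly integrable, so (4) and (7) pass to the limit. Put $\bar Y=\mathbb E[Y_\infty\mid a_+,a_-]$. Then $\mathbb E\bar Y^2\le2sL$.

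Since $h$ was arbitrary, almost surely $a_-\ge a_+e^{-\lambda}(1+\lambda-2s-2\bar Y)$ for all rational $\lambda$. Maximizing over $\lambda$ gives $a_-\ge a_+e^{-2(s+\bar Y)}$, or equivalently
$$a_+-a_-\le(a_++a_-)\tanh(s+\bar Y).$$
Combining this with (2) and (4),
$$p-\tau\le\frac{\mathbb E\bar Y^2}{(s_*-s)^2}\le\frac{2sL}{(s_*-s)^2}.$$
Let $\tau\to0$. ∎

### A.5 Proof of Proposition 4

*Part 1.* The equation for $t$ is $\log(2\cosh at)=t^2/2$. The difference of its two sides is concave in $t^2$, positive at zero, and tends to $-\infty$. So the positive root is unique and continuous in $a$. It exceeds $2a$, because $2\cosh at>e^{at}$.

The expected loss gap of any learner is $\frac\sigma{\sqrt n}\sum_j\mathbb E\,\theta_j(U_j-a\xi_j)$. For $\theta^{\mathrm{rob}}$, Gaussian integration by parts shows that each summand equals $2[\phi(t+a)+\phi(t-a)-\phi(a)]=0$, under either value of $\xi_j$.

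The posterior mean of $\xi_j$ is $\tanh(aU_j)$. Put $c=\tanh(at)/t$, so that $ac<1/2$. If the loss gap is zero, then
$$(1-ac)\,dV=\sum_j\mathbb E\,\theta_j\big(\tanh(aU_j)-cU_j\big)\le\sum_j\mathbb E\big|\tanh(aU_j)-cU_j\big|.$$
The function $\tanh(au)-cu$ has the sign of $u$ for $|u|<t$, and the opposite sign for $|u|>t$. Equality therefore holds for $-\theta^{\mathrm{rob}}$. Direct integration shows that its value of $V$ is $V_*(s)$.

*Part 2.* Take $a'<a$, with corresponding root $t'$. By the calculation above, $g(u)=\frac12(1-\operatorname{sign}(u-t'\operatorname{sign}u))$ is 1-flat at $a'$. Apply Lemma 2. Independently for each $j$, set $\theta_j=1$ with probability $\tilde g(Z_{1j},\dots,Z_{nj})$, and $\theta_j=-1$ otherwise. This learner is 1-private, and $V\to g_+-g_-=V_*(a'^2)$. Let $a'\uparrow a$ sufficiently slowly.

*Part 3.* The case $n=1$ is immediate. For $n>1$, let $h(u)=\mathbb P(W\in E\mid U=u)$. Then $\mathbb P_\xi(W\in E\mid Z_I=z)$ is a Gaussian convolution of $h$, evaluated at $(z+(n-1)\alpha\xi)/\sqrt n$. Perfect privacy makes it constant in $z$. Gaussian convolution is injective on bounded functions, so $h$ is constant almost everywhere. ∎

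### A.6 Proof of Proposition 5

Let $H_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, and put $\psi_j=H_j\sqrt\phi$. We use the bound $|\psi_j|\le1$ (Indritz 1961) and the standard identities
$$x\psi_j=\sqrt{j+1}\,\psi_{j+1}+\sqrt j\,\psi_{j-1},\qquad\psi_j''=\big(x^2/4-j-1/2\big)\psi_j.$$

*Part 1.* The hypotheses force $\alpha^2\le2$. On this range, $\Gamma$ is bounded below by a constant greater than one that depends only on $\rho$. By Lemma 1, it suffices to show that $\mathbb P_\xi(W\in E)/\mathbb P_{\xi'}(W\in E)\to1$ along any sequence of admissible instances, neighbors and non-null events with $k\to\infty$.

Let $U$ be the statistic $U_j$ for the coordinate in which the neighbors differ. By sufficiency, $g(u)=\mathbb P(W\in E\mid U=u)$ is the same under both neighbors. For $l\le k$, the power $U^l$ is a sum of functions of at most $k$ examples. Hence $g$ is $k$-flat at $a=\sqrt s$, and we must show $g_+/g_-\to1$.

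The Hermite generating function gives
$$\sqrt{\phi(u)}=\sum_{j\ge0}b_j\psi_j(u-a),\qquad b_j^2=e^{-s/4}\frac{(s/4)^j}{j!}.$$
Let $\psi$ be this series truncated at $m=\lfloor(1/2-\eta/8)k\rfloor$. We have $s/4\le(1/2-\eta/4)k$, and $b_j^2\le(xe^{1-x})^j$ with $x=s/(4j)$. So $|b_j|\le e^{-cj}$ for all $j>m$, where $c=c(\eta)>0$. It follows that $\psi\to\sqrt\phi$ uniformly and that, for every fixed $l$,
$$\big\|u^l(\psi-\sqrt\phi)\big\|_{L^2(du)}\le\sum_{j>m}|b_j|\big(a+2\sqrt{j+l}\big)^l\to0.$$
Every moment of $\psi^2du$ therefore converges to the corresponding standard Gaussian moment.

Now $\psi^2$ is $\phi(u-a)$ times a polynomial of degree at most $2m$. By flatness, the measures $g\psi^2du/g_+$ and $\psi^2du$ have equal moments up to order $k-2m$, which tends to infinity. By the method of moments, $g\psi^2du/g_+$ converges weakly to $\mathcal N(0,1)$. Since $\psi^2/\phi\to1$ uniformly on $[-1,1]$,
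$$\int_{-1}^1g\phi=(1+o(1))\,g_+\int_{-1}^1\phi.$$
The same argument at $-a$ gives this identity with $g_-$ in place of $g_+$. Thus $g_+/g_-\to1$.

*Part 2.* Put $a^2=(2+\eta/2)k$ and $x_0=\sqrt{4k+6}$. For $j\le k$ and $x\ge x_0$, the coefficient in the differential equation for $\psi_j$ is at least one. The maximum principle gives $|\psi_j(x)|\le e^{x_0-x}$ there.

If $q$ is a polynomial of degree at most $k$, then $f(x)=q(x/\sqrt2)e^{-x^2/4}$ is a combination of $\psi_0,\dots,\psi_k$. Each coefficient has absolute value at most $\|f\|_1$. Integrating over $x>\sqrt2a$ gives, for large $k$,
$$\int_a^\infty|q|\phi\le\delta_k\int_{\mathbb R}|q|\phi,\qquad\delta_k=(k+1)e^{x_0-\sqrt2a}\to0.\tag{8}$$

Consider the functions $F(u)=q_+(u)\phi(u-a)-q_-(u)\phi(u+a)$, where $q_\pm$ have degree at most $k$ and $\int q_\pm(u)\phi(u\mp a)\,du=1$. They form a finite-dimensional affine space, so some $F$ minimizes $\|F\|_1$. By (8) and reflection, each of its two terms has at most a fraction $\delta_k$ of its $L^1$ mass on the half-line opposite its center. Splitting the integral at zero gives $\|F\|_1\ge2(1-2\delta_k)$.

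The minimizer is a nonzero analytic function, so its zeros are isolated. The first-order conditions for the minimum say exactly that $g=\mathbf 1\{F>0\}$ is $k$-flat at $a$. Using flatness and $\int F=0$,
$$g_+-g_-=\int gF=\tfrac12\|F\|_1\ge1-2\delta_k.$$
For large $k$, this implies $g_+>e^{2s_*}g_-$. Since $n\alpha^2\ge(2+\eta)k>a^2$, Lemma 2 applies. The learner built from $g$ is $k$-private, and Lemma 3 gives $\mathrm{Acc}\to1$. ∎
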